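# Sharp complexity bounds for one-sided preconditioned methods in monotone nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the symmetric eigenvalue problem $A(\lambda)u=\lambda Bu$ with a nonincreasing matrix function $A$ and a constant preconditioner $C$, where $B\le C\le A(\mu)\le\kappa C$. The gap above the smallest eigenvalue $\lambda_1$ and the quality of the initial vector are fixed. A method is called one-sided if it multiplies vectors by $A(\mu)$ only at points $\mu\ge\lambda_1$, as the preconditioned simple iteration, steepest descent, and conjugate gradient methods do. We determine, up to factors depending only on $s$, the worst-case number of products that deterministic one-sided methods need in arbitrary dimension when the $s$-th derivative of $A$, scaled by $C$, is bounded by $L$. For $L\le\kappa^{s+1}$ and small tolerance $\varepsilon$, it is of order $\sqrt\kappa\,(L^{1/(2s+2)}+\ln(1/\varepsilon))$. Thus Lipschitz dependence with $L=\kappa$ forces $\kappa^{3/4}$ products, against $\kappa^{1/2}$ for linear problems. The bound is attained by simple iteration with short Chebyshev cycles.

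**Key Words** nonlinear eigenvalue problem, preconditioned iterative method, conjugate gradient method, Chebyshev iteration, lower bound, complexity

**AMS(MOS) subject classification** 65F15, 65H17, 65Y20

## 1 Introduction

Let $C$ be a preconditioner for the linear eigenvalue problem $Au=\lambda Bu$, and let $\kappa$ be the ratio of the constants in the spectral equivalence of $A$ and $C$. For a fixed relative gap, preconditioned gradient methods gain one digit of the smallest eigenvalue in $O(\kappa)$ steps [3], [6]. Acceleration reduces this to $O(\sqrt\kappa)$ steps near the solution; see, for example, [9].

Solov′ëv [10] extended the preconditioned simple iteration, steepest descent, and conjugate gradient methods (PSIM, PSDM, PCGM) to problems whose Rayleigh quotient is a nonincreasing function of the spectral parameter. He proved that the approximations $\mu^n$ decrease to $\lambda_1$ if $\mu^0<\lambda_2$. His convergence factor [10, Theorem 21] is the sum of a factor from the linear theory and a term proportional to the Lipschitz constants of the matrices, so it is less than one only for weak nonlinearities. For structures with elastically attached loads, he found the methods to be about as efficient as their linear counterparts.

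Szyld and Xue [11] proved global convergence of conjugate gradient methods for nonlinear Hermitian problems and studied their asymptotic behaviour. Asymptotic rates were also obtained for locally optimal methods applied to matrix polynomials [2] and for residual inverse iteration [4]. These rates do not bound the work done before the asymptotic regime begins. Adil and Saranurak [1] studied the related task of tracking an extreme eigenvector along a monotone sequence of matrices. They gave a randomized algorithm and a conditional lower bound in a different cost model.

In the present paper, we ask how far the results of [10] can be improved by any method that keeps the property $\mu^n\ge\lambda_1$. This property holds whenever the parameter is taken from a Rayleigh functional or a Rayleigh–Ritz procedure, as in [11] and in the nonlinear Arnoldi method [12].

We answer the question for deterministic methods, constant $B$ and $C$, and the normalization
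$$B\le C\le A(\mu)\le\kappa C,\qquad \mu^0\le2,\qquad \lambda_2\ge4 .$$
Suppose that the $s$-th derivative of $C^{-1/2}A(\mu)C^{-1/2}$ is bounded by $L\le\kappa^{s+1}$. For $\kappa\ge100$ and $\varepsilon\le10^{-6}$, the optimal number of matrix-vector products for accuracy $\varepsilon$, in the worst case over all dimensions, is of order
$$\sqrt\kappa\,\Bigl(L^{1/(2s+2)}+\ln\frac1\varepsilon\Bigr),$$
with constants depending only on $s$. Theorem 9 gives the order for every $L\le\infty$.

The case $L=\kappa$ means that the derivative obeys the same bound as the matrix. The first term is then $\kappa^{3/4}$ for $s=1$ and $\kappa^{2/3}$ for $s=2$. No finite smoothness restores the exponent $1/2$. Bisection needs only $O(\sqrt\kappa\ln^2(1/\varepsilon))$ products, so the loss is caused by approaching the eigenvalue from above. To our knowledge, neither the lower bound nor a one-sided method attaining it was known.

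The paper is organized as follows. Section 2 defines the problems and the methods. Sections 3 and 4 describe an optimal method and estimate its error. In Section 5, we construct the hard problems, and in Section 6 we combine the two bounds.

## 2 Formulation of the problem

Let $H$ be an $N$-dimensional real Euclidean space, $N\ge2$, and let $\Lambda=(0,\infty)$. Inequalities between symmetric matrices are understood in the sense of quadratic forms. Let $B$ and $C$ be symmetric positive definite matrices, and let $A(\mu)$, $\mu\in\Lambda$, be a continuous symmetric matrix function. We seek the smallest eigenvalue of the problem
$$A(\lambda)u=\lambda Bu,\qquad \lambda\in\Lambda,\quad u\in H\setminus\{0\}.\tag{1}$$

Fix an integer $s\ge1$ and numbers $\kappa\ge100$, $0\le L\le\infty$. We impose the following conditions:

(a) monotonicity, i.e., $A(\mu)\ge A(\eta)$ for $\mu<\eta$;

(b) spectral equivalence, i.e., $B\le C\le A(\mu)\le\kappa C$ for $\mu\in\Lambda$;

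(c) smoothness, i.e., the derivative of order $s-1$ of $C^{-1/2}A(\mu)C^{-1/2}$ is Lipschitz continuous with constant $L$ in the spectral norm. For $L=\infty$, this condition is omitted.

Let $\gamma_1(\mu)\le\dots\le\gamma_N(\mu)$ be the eigenvalues of the linear problem $A(\mu)u=\gamma Bu$. They are continuous and nonincreasing, and the $i$-th eigenvalue $\lambda_i$ of (1) is the unique root of $\mu=\gamma_i(\mu)$ [10, Theorem 8]. Put
$$T(\mu)=A(\mu)-\mu B .$$
For $v\ne0$, let $p(v)$ be the unique root of the decreasing function $(T(\mu)v,v)$. Then $p(v)\ge\lambda_1\ge1$. Moreover, $\lambda_1\ge\mu$ if and only if $T(\mu)\ge0$. The last condition is:

(d) $\lambda_2\ge4$, and an initial vector $u^0$ with $p(u^0)\le2$ is given.

Denote by $\mathcal P=\mathcal P(\kappa,L,s)$ the class of problems of all orders $N$ satisfying (a)–(d). These problems satisfy the standing assumptions of [10]. For $s=1$, condition (c) is a Lipschitz condition of the kind used in Section 7 of that paper.

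A *method* is a deterministic algorithm that knows $B$, $C$, $u^0$, the parameters of the class, and a tolerance $\varepsilon$. It learns about $A$ through successive *requests* $(\mu,v)\in\Lambda\times H$. The answer to a request consists of

- the vectors $A(\eta)v$ for all $\eta\ge\mu$;
- the scalar functions $(A(\eta)v,v')$, $\eta\in\Lambda$, where $v'$ is the vector of this or any earlier request.

All other computations are free and exact. In particular, a method may store everything and solve projected nonlinear eigenvalue problems. It must return a number within $\varepsilon$ of $\lambda_1$ for every problem in $\mathcal P$.

A method is *one-sided* if, for every problem in $\mathcal P$, all its requests satisfy $\mu\ge\lambda_1$. The iterations PSIM, PSDM, and PCGM with the preconditioner $C$ have this property. So does any iteration that applies $A(\mu)$ only at Ritz values, provided that the products in its inner iterations are counted.

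Let $\mathcal N=\mathcal N(\kappa,L,s,\varepsilon)$ be the least number of requests with which a one-sided method solves all problems in $\mathcal P$. For $0<\varepsilon\le10^{-6}$, we set
$$m(\omega)=\min\bigl\{\kappa,\ \max\{1,(L\omega^s)^{1/(s+1)}\}\bigr\},\qquad
J=\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil,\qquad
W=\sqrt\kappa\sum_{j=0}^J\sqrt{m(2^{-j})}.$$

Replacing $A$, $B$, $u$ by $C^{-1/2}AC^{-1/2}$, $C^{-1/2}BC^{-1/2}$, $C^{1/2}u$, we may assume in the proofs that $C=I$.

**Lemma 1** *Let $C=I$ and $\lambda_1\le\mu\le2$. Let $t_1\le\dots\le t_N$ be the eigenvalues of $T(\mu)$, let $y_i$ be corresponding orthonormal eigenvectors, and put $r=r(\mu)=-t_1$. Then*
$$0\le\frac{\mu-\lambda_1}{2}\le r\le1,\qquad \frac12\le t_i\le\kappa,\quad i\ge2 .$$
*If $v\neq0$ and $(T(\mu)v,v)\le0$, then $v$ is a multiple of a vector*
$$y_1+\sum_{i\ge2}x_iy_i,\qquad \sum_{i\ge2}t_ix_i^2\le r,\qquad \|x\|^2\le2r.\tag{2}$$

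**Proof** Condition (b) gives $-I\le T(\mu)\le\kappa I$. Since $\gamma_2(\mu)\ge\lambda_2\ge4$, there is a hyperplane on which $A(\mu)\ge4B$. On it, $T(\mu)\ge A(\mu)/2\ge I/2$, and hence $t_2\ge1/2$.

Let $u_1$ be a unit eigenvector of (1) for $\lambda_1$. By (a) and (b),
$$-r\le(T(\mu)u_1,u_1)\le(1-\mu/\lambda_1)(A(\lambda_1)u_1,u_1)\le-(\mu-\lambda_1)/2 .$$
The last assertion follows by expanding $v$ in the basis $y_i$. □

## 3 Preconditioned cyclic iteration

For $1\le M\le\kappa$, put $k=\lceil2\sqrt{\kappa/M}\,\rceil$ and
$$q_M(t)=\prod_{i=1}^k(1-\tau_it),\qquad \tau_i^{-1}=\kappa\sin^2\frac{\pi i}{2k+1}.$$
This is a scaled Chebyshev polynomial of the fourth kind. The following estimate is known, with a better constant, from multigrid theory [7].

**Lemma 2** *We have $q_M(t)\ge1$ for $t\le0$, and $q_M(t)^2\le M/(M+t)$ for $0\le t\le\kappa$.*

**Proof** The first assertion is clear. Put $\nu=2k+1$ and $t=\kappa\sin^2\theta$. Then $q_M(t)=\sin\nu\theta/(\nu\sin\theta)$. For $\sin\nu\theta\ne0$, we use the identity
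$$\frac{\nu^2}{\sin^2\nu\theta}=\sum_{i=0}^{\nu-1}\frac1{\sin^2(\theta+i\pi/\nu)}.$$
Two of the points $\theta+i\pi/\nu$ lie within $\pi/\nu$ of a multiple of $\pi$, and at least one of them has $i\ne0$. Keeping its term and the term $i=0$, we obtain
$$q_M(t)^{-2}\ge1+\nu^2\sin^2\theta/\pi^2\ge1+t/M .$$
The remaining values of $\theta$ follow by continuity. □

Put $a=2^{s+1}$ and $K=12000\,a$. We make no attempt to optimize constants.

**Method. PCIM: Preconditioned Cyclic Iteration Method.**

(1) *Compute $\mu^0=p(u^0)$ from the request $(2,u^0)$. Set $n=0$.*

(2) *For $j=0,1,\dots,J$, set $M=m(2^{-j})$ and perform the following cycle $\lceil KM\rceil$ times:*

(2a) *Set $v^0=u^n$ and compute*
$$v^{i}=v^{i-1}-\tau_iC^{-1}\bigl(A(\mu^n)-\mu^nB\bigr)v^{i-1},\qquad i=1,\dots,k.$$

(2b) *Set $u^{n+1}=v^k/\|v^k\|$. Compute $\mu^{n+1}=p(u^{n+1})$ from the request $(\mu^n,u^{n+1})$, and increase $n$ by one.*

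(3) *Return $\mu^n$.*

A cycle consists of $k$ simple iteration steps with a frozen parameter. For large $M$, it is much shorter than the length $\sqrt\kappa$ that is customary for linear problems.

## 4 Error estimates of the method

In Lemmata 3 and 4, we take $C=I$, fix $M\in[1,\kappa]$, and repeat the cycle indefinitely from a vector $u^0$ with $p(u^0)\le2$. Write $T_n=T(\mu^n)$ and $r_n=r(\mu^n)$.

Suppose that $\mu^n\le2$, and represent $u^n$ in the form (2) for $\mu=\mu^n$. By Lemma 2, $u^{n+1}$ is a nonzero multiple of $y_1+\sum x_i'y_i$, where
$$(x_i')^2\le\frac{M}{M+t_i}\,x_i^2 .\tag{3}$$
Hence $(T_nu^{n+1},u^{n+1})\le0$. By induction,
$$\lambda_1\le\mu^{n+1}\le\mu^n\le2,\qquad T_{n+1}\ge T_n,\qquad r_{n+1}\le r_n .$$
With the $t_i$ and $x_i$ belonging to the index $n$, define
$$E_n=\sum_{i\ge2}\frac{Mt_i}{M+t_i}\,x_i^2 .$$

The first lemma bounds the sum of these quantities without using smoothness. Its proof relies on the secular equation for a rank-one modification [5].

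**Lemma 3** *The inequality $\sum_{n\ge0}E_n\le216Mr_0$ holds.*

**Proof** Introduce the function
$$\Phi(T,v)=1-\lambda_{\min}\bigl(4T+vv^\top/\|v\|^2\bigr),$$
which is nonincreasing in $T$.

Let $T=T_n$, $r=r_n$, and let $v$ have the form (2). For $0\le\sigma<1$, the number $\theta=1-4r-\sigma$ satisfies $4t_1-\theta=-(1-\sigma)<0$ and $4t_i-\theta\ge1$ for $i\ge2$. It is an eigenvalue of $4T+vv^\top/\|v\|^2$ if and only if $\|v\|^2+((4T-\theta I)^{-1}v,v)=0$, that is,
$$F(\sigma,x):=\frac{\sigma}{1-\sigma}-\sum_{i\ge2}x_i^2\Bigl(1+\frac1{4t_i+4r-1+\sigma}\Bigr)=0 .$$
Such an eigenvalue is the smallest one, because the second eigenvalue is at least $4t_2>\theta$.

The factors in parentheses lie in $[1,2]$, and $\|x\|^2\le2r\le2$. Therefore
$$F(0,x)\le0\le F(4/5,x),\qquad 0<\partial F/\partial\sigma\le27\quad\text{on }[0,4/5].$$
Thus $F$ has a unique root $\sigma(x)$ in this segment, and $\sigma(x)\le2\|x\|^2\le4r$. Consequently,
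$$\Phi(T,v)=4r+\sigma(x),\qquad 0\le\Phi(T,v)\le8r .$$

Now let $x$ and $x'$ correspond to $u^n$ and $u^{n+1}$. By (3),
$$F(\sigma(x),x')\ge\sum_{i\ge2}\bigl(x_i^2-(x_i')^2\bigr)\ge E_n/M .$$
Hence $\sigma(x)-\sigma(x')\ge E_n/(27M)$, and
$$\Phi(T_{n+1},u^{n+1})\le\Phi(T_n,u^{n+1})\le\Phi(T_n,u^n)-\frac{E_n}{27M}.$$
Summation over $n$ proves the lemma. □

**Lemma 4** *Let $r_0\le\omega\le1$ and $M=m(\omega)$. Then $r_n\le\omega/2$ for $n\ge KM$.*

**Proof** Call the cycle $n$ *short* if $h=\mu^n-\mu^{n+1}\le\omega/M$. Since $\mu^0-\lambda_1\le2\omega$, at most $2M$ cycles are not short.

For a short cycle, we claim that
$$A(\mu^{n+1})\le2^{s-1}A(\mu^n)+MI.\tag{4}$$
If $M=\kappa$, this follows from (b). Otherwise $L\omega^s\le M^{s+1}$, so $Lh^s\le M$. By (c), the $s$-th finite difference of $A$ with step $h$ has norm at most $Lh^s$. Hence
$$A(\mu^n-h)\le\sum_{i=1}^s(-1)^{i-1}\binom si A\bigl(\mu^n+(i-1)h\bigr)+MI .$$
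We discard the terms with even $i$ and apply (a) to those with odd $i$. This gives (4).

Put $S=T_n+r_nI$ and $S'=T_{n+1}+r_nI$, so that $0\le S\le S'$. Since $A(\mu^n)\le S+2I$ and $S'\le A(\mu^{n+1})+I$, inequality (4) implies
$$S'\le a(S+MI).\tag{5}$$

Write $\|v\|_S^2=(Sv,v)$, and similarly for $S'$. Let $u=u^{n+1}$, so that $\|u\|=1$. Using $t_i+r_n\le3t_i$ and (3), we get
$$\|u\|_S^2\le3E_n .$$

Split $u=y+z$, where $y$ is the orthogonal projection of $u$ on the eigenvectors of $T_{n+1}$ with eigenvalues at most $M$. For the eigenvalues $t_i$, $i\ge2$, of $T_{n+1}$, we have
$$t_i+r_{n+1}\le\frac{6Mt_i}{M+t_i}\quad\text{if }t_i\le M,\qquad M\le\frac{2Mt_i}{M+t_i}\quad\text{if }t_i>M .$$
Therefore
$$\|y\|_{S'}^2\le6E_{n+1}+r_n-r_{n+1},\qquad M\|z\|^2\le2E_{n+1}.$$

Since $(T_{n+1}u,u)=0$ and $S'$ commutes with $T_{n+1}$, we have $r_n=\|u\|_{S'}^2=\|y\|_{S'}^2+\|z\|_{S'}^2$. By (5) and $S\le S'$,
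$$\|z\|_{S'}^2\le a\bigl(2\|u\|_S^2+2\|y\|_{S'}^2+M\|z\|^2\bigr).$$
Combining these relations, we obtain for every short cycle
$$r_n\le a\bigl(6E_n+20E_{n+1}+3(r_n-r_{n+1})\bigr).$$

By Lemma 3, the sum of $r_n$ over all short cycles is at most $a(26\cdot216M+3)\omega\le5619\,aM\omega$. Hence the total number of indices with $r_n>\omega/2$ is at most $11238\,aM+2M<KM$. Since $r_n$ is nonincreasing, the lemma is proved. □

**Theorem 5** *For every problem in $\mathcal P$, the method* PCIM *makes at most $9KW$ requests, all with $\mu\ge\lambda_1$. Its result satisfies $0\le\mu^n-\lambda_1\le\varepsilon$.*

**Proof** All requests are made at $2$ or at values of $p$. By Lemma 1, $r_0\le1$. By Lemma 4 and induction, $r_n\le2^{-j-1}$ at the end of stage $j$. Thus the final error is at most $2r_n\le2^{-J}\le\varepsilon$.

Stage $j$ uses
$$\lceil KM\rceil(k+1)\le2KM\cdot4\sqrt{\kappa/M}=8K\sqrt{\kappa M}$$
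requests. It remains to sum over $j$ and add the initial request. □

## 5 Construction of hard problems

In this section, $B=C=I$, and $\lambda_1(A)$ denotes the smallest eigenvalue of problem (1) for the function $A$.

The next lemma adapts the rotation argument of Nemirovsky and Yudin [8]. The additional point is that a one-sided method cannot decrease the parameter until it has excluded every problem whose eigenvalue it would pass.

**Lemma 6** *Let $D\ge1$, and let $A,\hat A_0,\dots,\hat A_{D-1}$ define problems in $\mathcal P$ with a common initial vector $u^0$. Let $H_0\subset H_1\subset\dots\subset H_D$ be subspaces with $u^0\in H_0$. Suppose that*

(i) *$\hat A_n(\mu)v=A(\mu)v$ for $v\in H_n$, $\mu\in\Lambda$, $n<D$;*

(ii) *$A(\mu)H_n\subset H_{n+1}$ for $\mu\ge\lambda_1(\hat A_n)$, $n<D$;*

(iii) *$\lambda_1(\hat A_{D-1})-\lambda_1(A)>2\varepsilon$.*

*Then $\mathcal N>D$.*

**Proof** Suppose that a one-sided method always stops after at most $D$ requests. Adding requests $(2,0)$, we may assume that it makes exactly $D$.

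Enlarge the space by orthonormal vectors $f_0,\dots,f_{D-1}$, and extend all the matrices by $4I$ on their span. This preserves $\lambda_1$ and membership in $\mathcal P$. So does conjugation by an orthogonal matrix $U$ with $Uu^0=u^0$. Put $F_n=\operatorname{span}\{f_0,\dots,f_{n-1}\}$.

We show by induction on $n\le D$ that there is such a matrix $U$ for which the first $n$ requests $(\eta^i,v^i)$ on the problem $UAU^\top$ satisfy
$$U^\top v^i\in H_i\oplus F_{i+1},\qquad \eta^i\ge\lambda_1(\hat A_i),\qquad 0\le i<n.\tag{6}$$
For $n=0$, take $U=I$.

Assume (6) for some $n<D$, and put $X=H_n\oplus F_n$. By (6) and (ii), the vectors $U^\top v^i$ and $A(\eta)U^\top v^i$, $\eta\ge\eta^i$, lie in $X$. Hence the first $n$ answers, and with them the next request $(\eta^n,v^n)$, do not change if $U$ is modified on $X^\perp$. Modify it so that the component of $v^n$ orthogonal to $UX$ is a multiple of $Uf_n$. Then $U^\top v^n\in H_n\oplus F_{n+1}$.

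By (i), the method receives the same first $n$ answers on the problem $U\hat A_nU^\top$. It therefore makes the request $(\eta^n,v^n)$ on that problem too. Since the method is one-sided, $\eta^n\ge\lambda_1(\hat A_n)$. This completes the induction.

For $n=D$, relations (6) and (i) show that $UAU^\top$ and $U\hat A_{D-1}U^\top$ produce the same answers. The method returns the same number for both problems, which contradicts (iii). □

We now construct a model of a central mass joined by springs to many chains of masses. The springs become active one after another as $\mu$ decreases. If the far end of a chain is free, its spring has little effect. If that end is held, the spring forces the smallest eigenvalue to lie above the activation point of the next spring. A one-sided method must therefore traverse the chains in turn.

Fix a nondecreasing function $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
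$$\beta=\max\{1,\max|\chi^{(s)}|\},\qquad c_0=10^{-4}4^{-s}/\beta,\qquad b(\omega)=\lfloor c_0m(\omega)\rfloor .$$

**Lemma 7** *The following inequality holds:*
$$\mathcal N\ge\frac1{56}\sum_{j=0}^{J-4}\sqrt{\kappa\,b(2^{-j})}.$$

**Proof** The function $b$ is nondecreasing, so we may assume that $b(1)\ge1$.

*Step 1: the matrices.* For each level $\omega=2^{-j}$, $0\le j\le J-4$, take $b(\omega)$ chains. Number all chains by $l=1,\dots,P$ in order of nonincreasing level. For a chain $l$ of level $\omega$, with $b=b(\omega)$, set
$$w_l=96b,\qquad \xi_l=\sqrt{\frac{\omega}{32b}},\qquad h_l=\frac{\omega}{4b},\qquad k_l=\Bigl\lfloor\sqrt{\frac{\kappa}{8w_l}}\Bigr\rfloor .$$
Since $b\le10^{-4}\kappa$, we have $k_l\ge2$. Put $\delta_0=1/2$ and $\delta_l=\delta_{l-1}-h_l$. For a chain $l$ of level $\omega$,
$$\frac\omega4\le\delta_l\le\frac\omega2,\qquad \sum_{i\ge l}\xi_i^2\le\frac\omega{16},\qquad w_l\xi_l^2=3\omega.\tag{7}$$

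For $k=k_l$ and $z\in\mathbb R^{k}$, define
$$Q_l(z)=\bigl(z_1/\sqrt k-z_2\bigr)^2+\sum_{i=2}^{k-1}(z_i-z_{i+1})^2 .$$
This form vanishes on $\zeta^l=(1,k^{-1/2},\dots,k^{-1/2})$, and $\|\zeta^l\|^2\le2$. Moreover,
$$z_1^2/k^2\le Q_l(z)+z_k^2\le4\|z\|^2.\tag{8}$$
The left inequality is the Cauchy–Schwarz inequality, since $z_1/\sqrt k$ is the sum of $z_k$ and the $k-1$ differences in $Q_l$.

For $x=(x_0,z^1,\dots,z^P)$ with $z^l\in\mathbb R^{k_l}$, put
$$(A(\mu)x,x)=x_0^2+\sum_{l=1}^P\Bigl[4\|z^l\|^2+\frac\kappa8Q_l(z^l)+\chi_l(\mu)\,w_l\,(z^l_1-\xi_lx_0)^2\Bigr].$$

To specify $\chi_l$, let $A_*$ be the constant matrix obtained when all $\chi_l$ equal $1$, and let $\lambda_*$ be its smallest eigenvalue. The trial vector $x_0=1$, $z^l=\xi_l\zeta^l$ gives $1\le\lambda_*\le1+8\sum\xi_l^2\le3/2$. Set
$$\nu_l=\lambda_*+\delta_l\le2,\qquad \chi_l(\mu)=\chi\bigl((\nu_{l-1}-\mu)/h_l\bigr).$$
Then $\chi_l=0$ for $\mu\ge\nu_{l-1}$ and $\chi_l=1$ for $\mu\le\nu_l$. In particular, $A(\lambda_*)=A_*$, and so $\lambda_1(A)=\lambda_*$.

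Define $A_l(\mu)$ by adding the term $(\kappa/8)(z^l_{k_l})^2$ to the form of $A(\mu)$. Let $e_0,\dots,e_D$, where $D=\sum k_l$, be the coordinate vectors in the order in which the coordinates were listed. Take $u^0=e_0$.

*Step 2: the functions $A$ and $A_l$ define problems in $\mathcal P$.* Condition (a) and the lower bound in (b) are clear. By (7), $\sum w_l\xi_l^2\le6b(1)$. Hence the spring terms sum to at most
$$2\sum_lw_l\bigl((z_1^l)^2+\xi_l^2x_0^2\bigr)\le192\,b(1)\|x\|^2\le\frac\kappa4\|x\|^2 .$$
Together with (8), this bounds the matrices by $(4+\kappa/2+\kappa/4)I\le\kappa I$.

The functions $\chi_l$ vary on disjoint open intervals. On the $l$-th interval, the norm of the $s$-th derivative of $A$ is at most
$$2w_l\beta h_l^{-s}=192\,\beta\,4^sb^{s+1}\omega^{-s}\le m(\omega)^{s+1}\omega^{-s}\le L .$$
The last inequality holds because $b\ge1$ implies $m(\omega)>1$. This proves (c).

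On the hyperplane $x_0=0$, all the matrices are at least $4I$, so $\lambda_2\ge4$. Finally, $(A(2)e_0,e_0)=(A_l(2)e_0,e_0)=1$, so $p(e_0)\le2$. This proves (d).

*Step 3: $\lambda_1(A_l)\ge\nu_l$.* For $\mu\le2$, put
$$g_i(\mu)=\min_z\Bigl[(4-\mu)\|z\|^2+\frac\kappa8Q_i(z)+w_i(z_1-\xi_i)^2\Bigr].$$
The trial vector $\xi_i\zeta^i$ gives $g_i(\lambda_*)\le6\xi_i^2$, and hence $\sum_ig_i(\lambda_*)<1$. The inequality $A_*\ge\lambda_*I$ gives $\sum_ig_i(\lambda_*)\ge\lambda_*-1$. Also,
$$g_i(\nu_l)\ge\frac{4-\nu_l}{4-\lambda_*}\,g_i(\lambda_*)\ge(1-\delta_l)\,g_i(\lambda_*).$$
If the chain $l$ has level $\omega$, these relations and (7) imply
$$\sum_{i<l}g_i(\nu_l)\ge\lambda_*-1-\frac{3\omega}8-\delta_l .$$

Consider the form of $A_l(\nu_l)-\nu_lI$ at a vector with $x_0=1$. Each chain $i<l$ contributes at least $g_i(\nu_l)$, and the chains $i>l$ contribute nonnegative terms. By (8) and the choice of $k_l$, the chain $l$ contributes at least
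$$w_l(z_1^l)^2+w_l(z_1^l-\xi_l)^2\ge\frac{w_l\xi_l^2}2=\frac{3\omega}2 .$$
The value of the form is therefore at least
$$1-\nu_l+\Bigl(\lambda_*-1-\frac{3\omega}8-\delta_l\Bigr)+\frac{3\omega}2=\frac{9\omega}8-2\delta_l>0 .$$
For $x_0=0$, the form is also nonnegative. Thus $A_l(\nu_l)\ge\nu_lI$, as required.

*Step 4: application of Lemma 6.* Put $H_n=\operatorname{span}\{e_0,\dots,e_n\}$. Put $\hat A_n=A_l$, where $l$ is the chain containing $e_{n+1}$.

The last coordinate of this chain vanishes on $H_n$, which gives (i).

For $\mu\ge\lambda_1(A_l)\ge\nu_l$, all springs with numbers greater than $l$ are inactive. Each of the other springs acts in the span of $e_0$ and the first coordinate vector of its chain, and this span lies in $H_{n+1}$. The rest of $A(\mu)$ is tridiagonal. This gives (ii).

Condition (iii) follows from
$$\lambda_1(A_P)-\lambda_1(A)\ge\delta_P\ge2^{-J+2}>2\varepsilon .$$

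Hence $\mathcal N>D$. The chains of one level contribute at least $\tfrac12b\sqrt{\kappa/(768b)}\ge\sqrt{\kappa b}/56$ to $D$. Thus, the lemma is proved. □

We also need the classical type of lower bound for linear problems. We include a proof to show that it holds under the normalization (d).

**Lemma 8** *The inequality $\mathcal N\ge\sqrt\kappa\,\ln(1/\varepsilon)/100$ holds.*

**Proof** Put $\rho=1-\sqrt{24/\kappa}>1/2$. Let $\ell$ be the least integer with $\rho^\ell\le1/4$, so that $\rho^\ell>1/8$. Put
$$D=\lfloor\sqrt\kappa\ln(1/\varepsilon)/100\rfloor\ge1,\qquad G=2\ell+D .$$
For $x=(x_0,\dots,x_G)$, define constant matrices by
$$(Ax,x)=\|x\|^2+\frac\kappa8\sum_{i=0}^{G-1}(x_{i+1}-\rho x_i)^2,\qquad(\hat Ax,x)=(Ax,x)+\frac\kappa8\rho^2x_G^2 .$$

Both matrices lie between $I$ and $\kappa I$. For $x_0=0$, the sum is at least $(1-\rho)^2\|x\|^2$, so both have $\lambda_2\ge4$.

Take $u^0_i=\rho^i-\rho^{2\ell}$ for $i\le2\ell$, and $u_i^0=0$ otherwise. Then
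$$(Au^0,u^0)-\|u^0\|^2=6\ell\rho^{4\ell},\qquad\|u^0\|^2\ge\ell(\rho^\ell-\rho^{2\ell})^2\ge9\ell\rho^{4\ell}.$$
Hence $p(u^0)\le2$ for both matrices, and both problems belong to $\mathcal P$.

The vector $(\rho^i)$ shows that $\lambda_1(A)=1$. Let $Z$ be the nilpotent shift, $(Zx)_i=x_{i+1}$ for $i<G$. Then
$$\hat A=I+\frac\kappa8(Z-\rho I)^\top(Z-\rho I),\qquad\|(Z-\rho I)^{-1}\|\le\sum_{i=0}^G\rho^{-i-1}\le\frac{\rho^{-G-1}}{1-\rho}.$$
Since $\ln(1/\rho)\le10/\sqrt\kappa$ and $\varepsilon\le10^{-6}$, we obtain
$$\lambda_1(\hat A)-1\ge3\rho^{2G+2}\ge10^{-4}\rho^{2D}\ge10^{-4}\varepsilon^{1/5}>2\varepsilon .$$
Lemma 6, with $\hat A_n=\hat A$ and $H_n=\operatorname{span}\{e_0,\dots,e_{2\ell+n}\}$, gives $\mathcal N\ge D+1$. □

## 6 Complexity of one-sided methods

We can now state the main result.

**Theorem 9** *Let $s\ge1$ be an integer, $\kappa\ge100$, $0\le L\le\infty$, and $0<\varepsilon\le10^{-6}$. There are positive constants $c_1$ and $c_2$, depending only on $s$, such that the complexity of deterministic one-sided methods on the class $\mathcal P(\kappa,L,s)$ satisfies*
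$$c_1W\le\mathcal N\le c_2W,\qquad W=\sqrt\kappa\sum_{j=0}^{J}\sqrt{m(2^{-j})}.$$
*The upper bound is attained by* PCIM. *The lower bound holds already for infinitely differentiable $A$ and $B=C=I$.*

**Proof** The upper bound is Theorem 5.

Each of the last four terms of $W$ is at most the first one. Moreover, $\sqrt{c_0m(\omega)}\le\sqrt{b(\omega)}+1$ and $J\le2\ln(1/\varepsilon)$. By Lemmata 7 and 8,
$$W\le\frac5{\sqrt{c_0}}\Bigl(\sum_{j=0}^{J-4}\sqrt{\kappa\,b(2^{-j})}+J\sqrt\kappa\Bigr)\le\frac5{\sqrt{c_0}}\,(56+200)\,\mathcal N .$$
This completes the proof of the theorem. □

**Corollary 10** *Under the assumptions of Theorem 9, with constants depending only on $s$,*
$$\begin{aligned}
\mathcal N&\asymp\sqrt\kappa\,\bigl(L^{1/(2s+2)}+\ln(1/\varepsilon)\bigr)&&\text{for }L\le\kappa^{s+1},\\
\mathcal N&\asymp\kappa^{(s+2)/(2s+2)}+\sqrt\kappa\,\ln(1/\varepsilon)&&\text{for }L=\kappa,\\
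\mathcal N&\asymp\kappa\ln(1/\varepsilon)&&\text{for }L=\infty.
\end{aligned}$$

**Proof** We have
$$1\le\sqrt{m(2^{-j})}\le1+L^{1/(2s+2)}2^{-js/(2s+2)}.$$
For $L\le\kappa^{s+1}$, we also have $\sqrt{m(1)}\ge L^{1/(2s+2)}$. Summation gives the first formula, and the second is a special case. For $L=\infty$, the function $m$ is identically equal to $\kappa$. □

**Remark 11** If requests with $\mu<\lambda_1$ are allowed, then $O(\sqrt\kappa\ln^2(1/\varepsilon))$ requests suffice for every $L\le\infty$. This is the usual bisection argument.

**Proof** Let $C=I$, let $q=q_M$ with $M=1$, and let $y_1(\mu)$ be as in Lemma 1. For $\mu\in[\lambda_1,2]$, one application of $q(T(\mu))$ costs $O(\sqrt\kappa)$ requests. By Lemma 2, it replaces the coefficients $x_i$ of a vector $y_1+\sum x_iy_i$ by $x_i'$, where $(x_i')^2\le\frac23x_i^2$ and $t_i(x_i')^2\le x_i^2$.

Starting from $u^0$ with $\mu=2$, a fixed number of applications gives a vector $v$ within $15^\circ$ of the line spanned by $y_1(2)$. For $\mu\in[\lambda_1,2]$, the form of $T(2)$ is nonpositive at $y_1(\mu)$. By (2), the lines spanned by $y_1(\mu)$ and $y_1(2)$ make an angle of at most $\arctan\sqrt2<55^\circ$. Thus $v$ is within $70^\circ$ of the line spanned by $y_1(\mu)$.

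If $\lambda_1+\varepsilon/2\le\mu\le2$, then $r(\mu)\ge\varepsilon/4$. Hence $O(\ln(1/\varepsilon))$ applications of $q(T(\mu))$ to $v$ give a vector at which the form of $T(\mu)$ is negative. If $\mu\le\lambda_1$, there is no such vector. This test therefore certifies either $\lambda_1<\mu$ or $\lambda_1>\mu-\varepsilon/2$. It remains to perform $J$ bisection steps on $[1,2]$. □

## 7 Conclusion

For the class (a)–(d), we have found the order of complexity of deterministic methods that approach the smallest eigenvalue from above.

Under a Lipschitz condition with $L=\kappa$, no such method can guarantee fewer than a constant times $\kappa^{3/4}$ products. This includes PCGM and its extensions with unlimited memory or nonlinear Rayleigh–Ritz steps. Short Chebyshev cycles attain this order. Under continuity alone, the optimal order is $\kappa\ln(1/\varepsilon)$, so no one-sided acceleration is possible in the worst case.

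The hard problems contain many parameter-dependent springs, and they do not conflict with the experiments for a single load in [10]. They show that the agreement between linear and nonlinear efficiency observed there does not extend to the whole monotone class. Randomized methods and preconditioners depending on $\mu$ are not covered by our lower bound.
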